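# Diffeomorphic Metropolis-adjusted Langevin sampling: the best spectral gap is $d^{-1/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diffeomorphic Contraction Sampler (DCS) of Brešar and Mijatović transports a heavy-tailed target on $\mathbb R^d$ to a Euclidean ball and runs a Markov chain there. Its authors ask what can be gained from gradient information and from an optimal automorphism of the ball. We answer this for the spectral gap of the Metropolis-adjusted Langevin kernel with a fixed step size.

For every target, every step size and every diffeomorphism with a positive $C^1$ pull-back density, the gap is at most $Cd^{-1/4}\sqrt{\log d}$. Conversely, in all sufficiently large dimensions and for every Student-$t$ target, we construct an automorphism of the closed ball for which the sampler is uniformly ergodic with gap at least $cd^{-1/4}$. The resulting pull-back has a rapidly oscillating gradient. It beats every log-concave $C^1$ pull-back, for which the gap is at most $Cd^{-1/3}$.

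## 1. Introduction

A change of variables can turn a slow sampler into a fast one. In the Diffeomorphic Contraction Sampler [3], a target on $\mathbb R^d$ is pulled back to a ball by a radial contraction composed with an automorphism of the ball. With kernels of random-walk type, the sampler is uniformly ergodic under a polynomial bound on the tails of the density. For Student-$t$ targets with at least two degrees of freedom, [3] gives mixing bounds of order $d^3$, and of order $d^2$ for the Ball Walk from a warm start.

Two routes to improvement are proposed in [3, Sec. 5]. Open problem (I) asks for gradient-based kernels with non-asymptotic guarantees. Open problem (IIa) asks for the gain from a near-optimal automorphism, and suggests measuring optimality by closeness of the pull-back to a constant. We follow both routes at once, for the Metropolis-adjusted Langevin algorithm (MALA). Since the automorphism is free, the question is how large the spectral gap of MALA can be on *any* density.

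**(I) A limit for all diffeomorphisms.** MALA with a fixed step size has spectral gap at most $Cd^{-1/4}\sqrt{\log d}$ for every positive $C^1$ density on an open convex set (Theorem 3.1). No symmetry, moment condition or quantitative smoothness is assumed.

**(II) An automorphism that attains the exponent.** For large $d$ and every Student-$t$ target, however heavy its tails, some automorphism in the class allowed by [3] gives a uniformly ergodic sampler with gap at least $cd^{-1/4}$ (Theorem 3.2). It mixes in $O(d^{1/4})$ steps from a warm start.

The proof of (I) also shows that a log-concave $C^1$ density has gap at most $Cd^{-1/3}$ (Proposition 3.4). Hence neither flattening the target nor making it Gaussian is optimal for this kernel, even at the level of the exponent.

Section 2 defines the sampler. Section 3 states the results, explains the exponent and discusses earlier work. Section 4 lists open problems. The upper bounds on the gap are proved in Appendix A, and the example is constructed in Appendix B.

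## 2. Diffeomorphic Langevin framework

### 2.1. Contraction and pull-back

Let $\nu$ be a probability measure on $\mathbb R^d$ with a positive continuous density $\pi$, and let $B(R)$ be the open ball of radius $R$ about the origin. A $C^1$-diffeomorphism $\Phi:B(R)\to\mathbb R^d$ induces the pull-back density $\pi_B=(\pi\circ\Phi)\,|\det D\Phi|$. We call $\Phi$ *admissible* if $\pi_B$ is $C^1$. The maps used in [3] are

$$\Phi(z)=\mu+R\cdot \mathrm{RC}_\beta(\mathcal T(z/R)),\qquad \mathrm{RC}_\beta(y)=\frac{y}{(1-|y|^\beta)^{1/\beta}},\tag{1}$$

where $\beta>0$, $\mu\in\mathbb R^d$ and $\mathcal T$ is a $C^1$-diffeomorphism of the closed unit ball. The Jacobian of $\mathrm{RC}_\beta$ is $(1-|y|^\beta)^{-1-d/\beta}$.

### 2.2. The sampler

Let $\Omega\subseteq\mathbb R^d$ be open and convex, and let $f$ be a positive $C^1$ probability density on $\Omega$. For a step size $\eta>0$, let $q(x,\cdot)$ be the density of $\mathcal N(x+\frac\eta2\nabla\log f(x),\eta I_d)$. The MALA kernel $Q$ draws $y\sim q(x,\cdot)$. It rejects $y$ if $y\notin\Omega$, and otherwise accepts it with probability

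$$1\wedge\frac{f(y)q(y,x)}{f(x)q(x,y)}.$$

> **Algorithm (DCS-MALA).** Input: $\pi$, an admissible $\Phi$, and $\eta>0$.
> 1. Given $X_t$, put $z=\Phi^{-1}(X_t)$.
> 2. Draw $\hat Z\sim Q(z,\cdot)$, with $\Omega=B(R)$ and $f=\pi_B$.
> 3. Put $X_{t+1}=\Phi(\hat Z)$.

The kernel $Q$ is self-adjoint on $L^2(f)$. With $\mathcal E(u)=\langle u,(I-Q)u\rangle$, define

$$\mathrm{Gap}(Q)=\inf_u\frac{\mathcal E(u)}{\mathrm{Var}_f(u)},\qquad \mathrm{Gap}_*(Q)=1-\|Q\|_{L^2_0(f)}\le \mathrm{Gap}(Q),$$

where $L^2_0(f)$ consists of the functions with mean zero. Both gaps, and all total variation distances, are the same for $X$ and for $\Phi^{-1}(X)$. Write $\tau_X(\varepsilon,\varsigma)$ for the first $t$ with $\|\mathbb P_\varsigma(X_t\in\cdot)-\nu\|_{\rm TV}\le\varepsilon$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

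## 3. Convergence theory for Algorithm (DCS-MALA)

### 3.1. A limit for all diffeomorphisms

**Theorem 3.1.** *Let $d\ge2$. For every open convex $\Omega\subseteq\mathbb R^d$, every positive $C^1$ probability density $f$ on $\Omega$ and every $\eta>0$,*

$$\mathrm{Gap}(Q)\le Cd^{-1/4}\sqrt{\log d}.$$

*Consequently, Algorithm (DCS-MALA) has the following properties for every target, admissible diffeomorphism and step size.*

*(a) If $\sup_x\|\mathbb P_x(X_t\in\cdot)-\nu\|_{\rm TV}=O(\rho^t)$ as $t\to\infty$, then $1-\rho\le Cd^{-1/4}\sqrt{\log d}$.*

*(b) $\sup_x\tau_X(1/4,\delta_x)\ge cd^{1/4}/\sqrt{\log d}$.*

*Remark.* A constant preconditioning matrix amounts to a linear change of $\Omega$, so it is covered. Taking $\Omega=\mathbb R^d$ covers transport maps of the whole space.

### 3.2. An automorphism that attains the exponent

For $v>0$ and a positive definite matrix $\Sigma$, the Student-$t$ density is

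$$\pi(x)\propto\big(1+(x-\mu)^\top\Sigma^{-1}(x-\mu)/v\big)^{-(d+v)/2}.\tag{2}$$

**Theorem 3.2.** *There is an absolute constant $d_0$ with the following property. For $d\ge d_0$ and every target (2), there are $R>0$ and a $C^1$-diffeomorphism $\mathcal T$ of the closed unit ball such that the map (1) with $\beta=v$ is admissible, $\nabla\log\pi_B$ is Lipschitz, and Algorithm (DCS-MALA) with $\eta=1$ satisfies*

$$\mathrm{Gap}_*(Q)\ge cd^{-1/4}.$$

*Moreover:*

*(a) $\sup_x\|\mathbb P_x(X_t\in\cdot)-\nu\|_{\rm TV}\le C_d(1-cd^{-1/4})^t$ for all $t$, where $C_d<\infty$ depends only on $d$;*

*(b) if $\varsigma\le H_0\nu$ and $\varepsilon\in(0,1)$, then $\tau_X(\varepsilon,\varsigma)\le Cd^{1/4}\log(2H_0/\varepsilon)$.*

By a theorem of Greene and Shiohama [5], any two positive $C^\infty$ probability densities on $\mathbb R^d$ are related by a $C^\infty$-diffeomorphism. Composing such a map with that of Theorem 3.2 gives the following.

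**Corollary 3.3.** *Let $d\ge d_0$ and let $\pi$ be a positive $C^\infty$ probability density on $\mathbb R^d$. Then*

$$cd^{-1/4}\le\sup_{R,\Phi,\eta}\mathrm{Gap}(Q)\le Cd^{-1/4}\sqrt{\log d},$$

*where $\Phi$ ranges over all admissible diffeomorphisms, with no condition at the boundary of the ball.*

The non-asymptotic bounds of [3] all assume a log-concave pull-back. Such pull-backs cannot reach the optimum.

**Proposition 3.4.** *If $f$ in Theorem 3.1 is log-concave, then $\mathrm{Gap}(Q)\le Cd^{-1/3}$.*

*Remark.* Student-$t$ laws can of course be sampled directly, and our automorphism uses full knowledge of the target. The purpose of Theorem 3.2 is to locate the limit of the method. The choice of map does matter. For $v>2$, the pull-back $(1-|z|^2/R^2)^{v/2-1}$ of [3, Example B.1] has a drift that explodes at the boundary, so its MALA gap is zero by (4) below.

#### 3.2.1. Where does the exponent come from?

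This paragraph is informal. Take $\eta=1$ and suppose that the mass lies at distance about $r$ from its centre. An accepted move turns the position through a squared angle of about $d/r^2$, which limits the gap to this order. At a maximum of the radial density, the proposal overshoots the current radius by $L\approx d^2/r^3$. Reversibility then requires inward jumps of length $L$, and these are proposed only where the radial log-density falls with slope of order $L$.

A log-concave density has too little flow from such points unless $L=O(1)$. This gives $r\gtrsim d^{2/3}$ and the exponent $1/3$. An oscillating density can supply such points everywhere, but at a price. Continuity of the gradient forces all jump lengths between $0$ and $L$ to occur, while an accepted move changes the length of the next intended jump by only $O(1)$. This limits the gap to about $L^{-2}$. The two limits meet at $r\approx d^{5/8}$ and $L\approx d^{1/8}$.

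### 3.3. Related literature

The closest work is [3]. Its gradient-based kernel is projected Langevin Monte Carlo, for which its bound is of order at least $d^{12}$, and uniform ergodicity with gradient-based kernels is left open there. Kook and Vempala [8] have since bounded the gap of Hit-and-Run on a convex body through its Poincaré constant, which gives order $1/d$ for a uniform pull-back on the ball. Milinanni, Farghly and Yang [10] obtain polynomial warm-start bounds for the stereographic and sub-Cauchy samplers. For Student-$t$ targets with fixed $v>1$ their exponents exceed $2$. Waagepetersen, Agrawal, Roberts and Yang [18] justify tuning the sub-Cauchy projection towards a uniform pull-back, while the transport maps of [7, 12] aim at a Gaussian one.

For MALA, the scaling $d^{1/3}$ on smooth product targets is due to Roberts and Rosenthal [15]. The lower bounds of [4, 9, 14, 19] exhibit particular targets on which MALA is slow. They place no limit on the DCS, since a diffeomorphism can replace a hard target by an easy one. Theorem 3.1 has the opposite quantifier, as it holds for every density. Rough potentials are studied in [13, 17] as a cause of slow mixing, whereas in Theorem 3.2 roughness improves the exponent. To our knowledge, neither theorem was known.

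Several standard tools enter the proofs. They are the link between rejection probabilities and convergence rates [16], concentration from a spectral gap [6], and the Lyapunov inequality of [2]. Prescribing a gradient by fast oscillations that barely change the function is a classical idea, familiar from convex integration and from Alberti's theorem [1].

## 4. Conclusions and open problems

When the diffeomorphism and the step size are optimised, the relaxation time of Algorithm (DCS-MALA) on a smooth positive target is $d^{1/4+o(1)}$. Log-concave pull-backs do not attain this exponent.

**(I) The logarithm.** Theorems 3.1 and 3.2 differ by a factor $\sqrt{\log d}$. Can it be removed?

**(II) Other starting conditions.** We do not control $C_d$ in Theorem 3.2(a), so the optimal mixing time from the worst starting point remains open. Theorem 3.1, in turn, makes no claim about mixing to a fixed accuracy from a start of fixed warmness.

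**(III) Other kernels.** What is the best exponent over all diffeomorphisms for Hamiltonian Monte Carlo, counted in gradient evaluations?

## Appendix A. Proofs: upper bounds on the spectral gap

### A.1. Preliminaries

By rescaling we may take $\eta=1$. By enlarging constants we may assume that $d$ is large. Put $n=d-1$, let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and set

$$a(x)=\tfrac12\nabla\log f(x),\qquad m(x)=x+a(x).$$

The flow of accepted moves is the symmetric density on $\Omega^2$ given by

$$F(x,y)=\min\{f(x)\varphi(y-m(x)),\ f(y)\varphi(x-m(y))\}.$$

We write $f$ and $F$ also for the corresponding measures. Then

$$\mathcal E(u)=\frac12\int|u(x)-u(y)|^2\,dF.\tag{3}$$

The acceptance probability $\alpha(x)=f(x)^{-1}\int F(x,y)\,dy$ is continuous by dominated convergence. Since $\mathcal E(\mathbf 1_A)\le\int_A\alpha f$, shrinking a ball $A$ to a point gives

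$$\alpha(x)\ge\mathrm{Gap}(Q)\qquad\text{for every }x\in\Omega.\tag{4}$$

Place the origin at a minimiser of the coercive differentiable function $z\mapsto\int(|x-z|-|x|)f(x)\,dx$. With $\hat x=x/|x|$, we then have $\int\hat x f=0$. This forces $0\in\Omega$, since otherwise $\Omega$ would lie in an open half-space with $0$ on its boundary. In particular, *moving towards the origin never leaves $\Omega$*.

Write $x=r\theta$ with $|\theta|=1$, so that $dx=r^n\,dr\,d\theta$. Define

$$p_\theta(r)=r^nf(r\theta),\qquad k(x)=-\partial_r\log p_\theta(r),\qquad T(x)=\sqrt{|m(x)|^2+n},\qquad D(x)=T(x)-r.$$

Thus $T(x)$ is the radius at which the proposal is aimed, and $D(x)$ is the intended radial jump. Directly from the definitions,

$$2\langle x,a\rangle=-(n+kr),\qquad T^2=r^2-kr+|a|^2.\tag{5}$$

Let $Z$ be the component of $y-m(x)$ in the direction of $m(x)$ (a fixed direction if $m(x)=0$). Let $S$ be the length of the orthogonal component, and put

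$$N=N(x,y)=\big(Z^2+(S-\sqrt n)^2\big)^{1/2}.$$

The triangle inequality in the plane gives

$$\big||y|-T(x)\big|\le N,\qquad|y-m(x)|\le\sqrt n+N.\tag{6}$$

If $y$ is proposed from $x$, then $Z$ is standard normal and $S^2$ is an independent $\chi^2_n$ variable. Hence $\mathbb P(N>t)\le Ce^{-ct^2}$. Fix $\ell\asymp\sqrt{\log d}$ with $\mathbb P(N>\ell)\le d^{-20}$.

Let $\mathcal I=\{(x,y):0<|y|\le|x|,\ N\le\ell\}$ be the set of typical inward moves. Apply the definition of the gap to the coordinates of $\hat x$, sum, and use the symmetry of $F$. This gives

$$\mathrm{Gap}(Q)\le4d^{-20}+\int_{\mathcal I}|\hat x-\hat y|^2\,dF.\tag{7}$$

**Lemma A.1** (Geometry of inward moves).

*(a) Let $0\le b\le r$ and $D(x)\le b$, and put $K=k_++3b$. Then $|a|^2\le Kr$ and $n^2\le16Kr^3$.*

*(b) On $\mathcal I$ we have $r\ge\sqrt n/2$ and $D(x)\le N$. With $K=k_++3N$,*

$$|\hat x-\hat y|^2\le C\min\Big\{1,\ \frac n{r^2}+\frac Kr\Big\}\le C\Big(\frac{K^2}{n}\Big)^{1/3}.$$

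*Proof.* (a) We have $T^2\le r^2+3br$, so (5) gives $0\le|a|^2\le(k+3b)r$. In particular $k\ge-3b$. Using (5) again, and $3b\le\sqrt{3Kr}$, we get

$$n\le2r|a|+3br\le4K^{1/2}r^{3/2}.$$

(b) By (6), $r\ge T(x)-N\ge\sqrt n/2\ge N$, so (a) applies with $b=N$. Hence $|x-y|\le\sqrt{Kr}+2\sqrt n$, and the first inequality follows from $|\hat x-\hat y|\le2|x-y|/r$. With $w=(K^2/n)^{1/3}$, part (a) gives $n/r^2\le Cw$ and $K/r\le Cw^2$. The second inequality follows. ∎

Next we bound the flow into a unit segment of a ray. For a direction $\theta$ and an integer $j\ge\sqrt n/2-1$, define a measure on $\Omega$ and its total mass by

$$G_{\theta,j}(dy)=e^5\Big(\int_{j-2}^{j+2}s^n\varphi(s\theta-m(y))\,ds\Big)f(y)\,dy,\qquad M_{\theta,j}=G_{\theta,j}(\Omega).$$

The function $s\mapsto\log(s^n\varphi(s\theta-m(y)))$ has second derivative $-1-n/s^2\ge-10$ for $s\ge\sqrt n/3$. Jensen's inequality on $[r-1,r+1]$ therefore gives the first bound below, and polar integration gives the second:

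$$r^nF(r\theta,y)\,dy\le G_{\theta,j}(dy)\quad\text{for }r\in[j-1,j+1],\qquad\quad\sum_j\int M_{\theta,j}\,d\theta\le4e^5.\tag{8}$$

### A.2. Proof of Theorem 3.1

We may assume $\mathrm{Gap}(Q)\ge d^{-1/4}$. Throughout this subsection,

$$\lambda=\min\{\mathrm{Gap}(Q),\,d^{-1/5}\}.$$

Let $x=r\theta\in\Omega$ with $r\in[j-1,j+1]$. The proposal from $x$ misses the set in (9) with probability at most $2d^{-20}\le\lambda/2$. So (4) and (8) give

$$G_{\theta,j}\Big\{y:\ |\langle y-m(x),\theta\rangle|\le\ell,\ \ \big||y|-T(x)\big|\le\ell\Big\}\ \ge\ \frac\lambda2\,p_\theta(r).\tag{9}$$

In particular, $p_\theta(r)\le2M_{\theta,j}/\lambda$.

**Lemma A.2** (Steep slopes are rare). *For all $t>0$,*

$$f\{r\ge\sqrt n/2,\ k\ge t\}\le \frac{C\ell}{\lambda t}.$$

*Proof.* We may assume $t\ge48$. Let $r\in[j,j+1]$ satisfy $k(r\theta)\ge t$. If $k>t/2$ on $[r-1,r]$, then $p_\theta(r)\le2e^{-t/2}M_{\theta,j}/\lambda$.

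Otherwise, let $r'$ be the largest point of $[r-1,r]$ at which $k=t/2$. On $[r',r]$ we have $p_\theta\ge p_\theta(r)$. On the same interval, the continuous function

$$s\mapsto\langle m(s\theta),\theta\rangle=s-\frac n{2s}-\frac{k(s\theta)}2$$

covers an interval of length at least $t/4-6\ge t/8$. For each $w$ in the covered interval, (9) gives

$$G_{\theta,j}\{|\langle y,\theta\rangle-w|\le\ell\}\ge\lambda p_\theta(r)/2.$$

Integrating over $w$ yields $t\lambda p_\theta(r)/16\le2\ell M_{\theta,j}$.

In both cases $p_\theta(r)\le C\ell M_{\theta,j}/(\lambda t)$. Integrate over $r$ and $\theta$, sum over $j$ and use (8). ∎

**Lemma A.3** (The jump length concentrates). *Let $\bar D$ be a median of $|D|$ under $f$. There is $W\asymp\lambda^{-1/2}\log d$ such that*

$$f\big\{\big||D|-\bar D\big|>W\big\}\le d^{-5}.$$

*Proof.* Put $N'=N(y,x)$. We have

$$D(x)+D(y)=(T(x)-|y|)+(T(y)-|x|),\tag{10}$$

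so (6) gives $\big||D(x)|-|D(y)|\big|\le N+N'$.

Let $\psi$ be either of the functions $\pm(|D|-\bar D)$, and put $H(t)=f\{\psi>t\}$. Then $H(0)\le1/2$. Set $w=(8\,\mathbb EN^2/\lambda)^{1/2}$, which exceeds $2\ell$. For $t\ge w$, consider $u=\min\{(\psi-t)_+/w,1\}$. It vanishes on a set of mass at least $1/2$, so $\mathrm{Var}_f(u)\ge H(t+w)/2$.

The pairs with $\max\{N,N'\}>\ell$ have $F$-mass at most $2d^{-20}$. For any other pair, $u(x)\ne u(y)$ forces both $\psi(x)$ and $\psi(y)$ to exceed $t-w$. Also, $|u(x)-u(y)|^2\le2(N^2+N'^2)/w^2$. By (3) and symmetry,

$$\mathcal E(u)\le d^{-20}+2w^{-2}\,\mathbb E[N^2]\,H(t-w).$$

Since $\lambda\mathrm{Var}_f(u)\le\mathcal E(u)$, we obtain $H(t+w)\le\frac12H(t-w)+2d^{-19}$. Iterating proves the lemma with $W=2w\lceil6\log_2d\rceil$. ∎

The next lemma is the main step. Concentration of $|D|$ alone would allow $D$ to take two large values of opposite signs, and continuity rules this out.

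**Lemma A.4** (Inward moves start far from the origin). *Let $r_*=(n^2/(500W))^{1/3}$. Then*

$$f\{\sqrt n/2\le r\le r_*,\ D\le\ell\}\le Cd^{-4}.$$

*Proof.* Note that $2\ell+3\le W\le Cd^{1/8}\log d$. Lemma A.1(a) with $b=10W$ shows that

$$\sqrt n/3\le s\le r_*\ \text{ and }\ D(s\theta)\le10W\quad\Longrightarrow\quad k(s\theta)\ge W,\tag{11}$$

because then $k_++30W\ge500W/16>31W$.

Call $y$ *bad for $j$* if $\big||D(y)|-\bar D\big|>W$ or $|T(y)-j|>\ell+2$. Let $B_{\theta,j}$ be the $G_{\theta,j}$-mass of such points. The second condition implies $N(y,s\theta)>\ell$ for all $s\in[j-2,j+2]$. So Lemma A.3 and polar integration give

$$\sum_j\int B_{\theta,j}\,d\theta\le Cd^{-5}.$$

Suppose that $s\in[j-1,j+1]$ and $p_\theta(s)>2B_{\theta,j}/\lambda$. Then the set in (9), with $x=s\theta$, contains a point $y$ that is not bad. By (10), $|D(s\theta)+D(y)|\le2\ell+3\le W$. Hence

$$D(s\theta)\in U:=\big\{t\in\mathbb R:\ \big||t|-\bar D\big|\le2W\big\}.\tag{12}$$

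Every connected component of $U$ has length at most $8W$.

Now let $r\in[j,j+1]$ satisfy $r\le r_*$, $D(r\theta)\le\ell$ and $p_\theta(r)>2B_{\theta,j}/\lambda$. We claim that $D<10W$ on $[r-1,r]$. If not, let $r'$ be the largest point of this interval with $D(r'\theta)=10W$. By (11), $p_\theta\ge p_\theta(r)$ on $[r',r]$, so (12) holds there. As $D$ is continuous, it stays in one component of $U$. Thus $D(r'\theta)\le\ell+8W<10W$, a contradiction.

The claim and (11) give $p_\theta(r)\le e^{-W}p_\theta(r-1)\le2e^{-W}M_{\theta,j}/\lambda$. Therefore every $r\in[j,j+1]$ with $r\le r_*$ and $D(r\theta)\le\ell$ satisfies

$$p_\theta(r)\le\frac2\lambda\big(B_{\theta,j}+e^{-W}M_{\theta,j}\big).$$

Integrate over $r$ and $\theta$ and sum over $j$. ∎

*Proof of Theorem 3.1.* In (7), use Lemma A.4 on $\{r\le r_*\}$ and Lemma A.1(b) on $\{r>r_*\}$. This gives

$$\lambda\le Cd^{-4}+\frac{Cn}{r_*^2}+\frac C{r_*}\Big(\ell+\int_{r\ge\sqrt n/2}\min\{k_+,r_*\}\,f\Big).$$

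By Lemma A.2, the bracket is at most $C\ell\lambda^{-1}\log d$. Since $r_*\ge cd^{5/8}(\log d)^{-1/3}$, the last term is at most $Cd^{-3/8}\log^2d=o(\lambda)$. Hence

$$\lambda\le\frac{Cn}{r_*^2}\le C\Big(\frac{\log^2d}{\lambda d}\Big)^{1/3},$$

that is, $\lambda\le Cd^{-1/4}\sqrt{\log d}$. For large $d$ this is smaller than $d^{-1/5}$, so $\lambda=\mathrm{Gap}(Q)$.

For (a), let $u$ be bounded with mean zero and variance one. For even $t$, Jensen's inequality for the spectral measure gives $\langle u,Qu\rangle^t\le\langle u,Q^tu\rangle=O(\rho^t)$. Thus $\mathrm{Gap}(Q)\ge1-\rho$. For (b), if $\tau=\sup_x\tau_X(1/4,\delta_x)$ is finite, then $Q^\tau$ contracts total variation by the factor $1/2$. So (a) applies with $\rho=2^{-1/\tau}\le1-1/(2\tau)$. ∎

### A.3. Proof of Proposition 3.4

Put $M_\theta=\sum_jM_{\theta,j}$. By (8), $\alpha(r\theta)p_\theta(r)\le\min\{p_\theta(r),M_\theta\}$ for $r\ge\sqrt n/2$. Since $p_\theta$ is log-concave, $k$ is non-decreasing along the ray. For $t\ge2$, the set $\{r\ge\sqrt n/2:\ k(r\theta)\ge t\}$ is therefore an interval, on which $p_\theta$ decays at rate at least $t$.

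The initial piece of this interval, of length $(\log t)/t$, contributes at most $M_\theta(\log t)/t$ to $\int\alpha p_\theta\,dr$. The rest contributes at most $t^{-1}\int p_\theta\,dr$. Integrating over $\theta$ gives

$$F\{|x|\ge\sqrt n/2,\ k(x)\ge t\}\le C\,\frac{\log t}t.$$

Hence $\int_{\mathcal I}(k_++3N)^{2/3}\,dF\le C$. Now apply (7) and Lemma A.1(b). ∎

## Appendix B. A pull-back density with spectral gap of order $d^{-1/4}$

We keep the notation of Section A.1 and assume that $d$ is large. Let $L$ be the power of two in $[d^{1/8},2d^{1/8})$, and put

$$r_0=\Big(\frac{n^2}{4L}\Big)^{1/3}\asymp d^{5/8},\qquad h=\frac n{r_0^2}\asymp L^{-2}\asymp d^{-1/4},\qquad J=dL,\qquad R=r_0+J+1.$$

The density will be spherically symmetric, and we specify it through its aim $T(r)$. A lattice point $(i,j)$ stands for the radii near $r_0+i$ that aim near $r_0+j$. An accepted move exchanges the two coordinates, up to a bounded error. We first choose the weights of these states so that the resulting walk is fast.

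### B.1. A weighted lattice

For $0\le l\le d-2$ let $\Box_l=[lL,(l+2)L]^2$, and put $\mathcal V=\mathbb Z^2\cap\bigcup_l\Box_l$. Write $\mathsf v\sim\mathsf w$ if $\|\mathsf v-\mathsf w\|_\infty\le1$, allowing $\mathsf v=\mathsf w$. Put $(i,j)^\top=(j,i)$.

A *dyadic square* is a square of side $\sigma\ge4$ obtained from some $\Box_l$ by quartering it zero or more times. Denote its centre by $o(\Box)$. For $\sigma\ge8$, its *cross* $\mathsf X(\Box)$ consists of the lattice points on the four segments from $o(\Box)$ to the centres of its quarters. For $\sigma=4$, put $\mathsf X(\Box)=\Box\cap\mathbb Z^2$.

Let $\Gamma(t)=\min\{t+L,\lceil(t+J)/2\rceil\}$. The three *lanes* are the paths

$$(t,t),\qquad(t,\Gamma(t)),\qquad(\Gamma(t),t),\qquad\quad0\le t\le J.$$

Give each point of a lane the weight $\omega_{\mathsf v}=1$. Give every other $\mathsf v\in\mathcal V$ the largest of the numbers $w_\sigma=(\sigma/2L)^2$ such that $\mathsf v$ lies in the cross of a dyadic square of side $\sigma$. Then $L^{-2}\le\omega_{\mathsf v}=\omega_{\mathsf v^\top}\le1$.

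With $z_i=\min\{L,J-i+1\}$, we have

$$\sum_j\omega_{ij}\le C,\qquad\sum_j\omega_{ij}|j-i|\le Cz_i.\tag{13}$$

Indeed, column $i$ contains at most four lane points, each with $|j-i|\le z_i$. The crosses of side $\sigma$ contribute weight at most $C(L/\sigma)w_\sigma\le C\sigma/L$ to a column, at points with $|j-i|\le2L$. They meet column $i$ only if $\sigma\le4z_i$. Summing over dyadic $\sigma$ gives (13).

For $\mathsf v=(i,j)$ put $q_{\mathsf v}=e^{-i/L}$. For $g:\mathcal V\to\mathbb R$ define

$$\mathcal D(g)=\sum_{\mathsf v\sim\mathsf w}q_{\mathsf v}\,(\omega_{\mathsf v}\wedge\omega_{\mathsf w})^2(g_{\mathsf v}-g_{\mathsf w})^2.$$

**Lemma B.1.** $\displaystyle\sum_{\mathsf v\in\mathcal V}q_{\mathsf v}\omega_{\mathsf v}(g_{\mathsf v}-g_{(0,0)})^2\le CL^2\mathcal D(g)$.

*Proof.* We may assume $g_{(0,0)}=0$.

*Lanes.* Let $g_t$ be the values along a lane. By Cauchy–Schwarz,

$$(g_t-g_0)^2\le CLe^{t/2L}\sum_{s<t}e^{-s/2L}(g_{s+1}-g_s)^2.$$

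On a lane $q\asymp e^{-t/L}$, so $\sum_te^{-t/L}(g_t-g_0)^2\le CL^2\mathcal D(g)$. The point $(0,L)$ is joined to $(0,0)$ by a path of weight one and length $2L$, through $(L/2,3L/2)$ and $(L,L)$. By symmetry, so is $(L,0)$. Hence $g_0^2\le CL\mathcal D(g)$, and the lanes contribute at most $CL^2\mathcal D(g)$.

*Crosses.* Fix $l$ and put $\bar g=g_{o(\Box_l)}$. Let $\mathcal D_l$ be the sum defining $\mathcal D(g)$, restricted to pairs in $\Box_l$ and without the factor $q_{\mathsf v}$. For a dyadic square $\Box$ of side $\sigma$, let $E(\Box)$ be the sum of $(g_{\mathsf v}-g_{\mathsf w})^2$ over neighbours in $\mathsf X(\Box)$. Then

$$|\mathsf X(\Box)|\le7\sigma,\qquad(g_{\mathsf v}-g_{o(\Box)})^2\le\sigma E(\Box)\quad\text{for }\mathsf v\in\mathsf X(\Box).$$

Summing over the squares of side $\sigma$ obtained from $\Box_l$, set

$$Y_\sigma=\sigma w_\sigma\sum_\Box(g_{o(\Box)}-\bar g)^2,\qquad E_\sigma=w_\sigma^2\sum_\Box E(\Box).$$

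For $\sigma\ge8$, the centres of the quarters of $\Box$ lie in $\mathsf X(\Box)$. Using $(s+t)^2\le\frac32s^2+3t^2$ and $\sigma^2=4L^2w_\sigma$, we get

$$Y_{2L}=0,\qquad Y_{\sigma/2}\le\tfrac34Y_\sigma+6L^2E_\sigma.$$

A pair of distinct neighbours $\mathsf v,\mathsf w$ lies in at most two crosses of each side $\sigma$, and only if $w_\sigma\le\omega_{\mathsf v}\wedge\omega_{\mathsf w}$. So $\sum_\sigma E_\sigma\le C\mathcal D_l$, and

$$\sum_\sigma\sum_\Box\sum_{\mathsf v\in\mathsf X(\Box)}w_\sigma(g_{\mathsf v}-\bar g)^2\le C\sum_\sigma(Y_\sigma+L^2E_\sigma)\le CL^2\mathcal D_l.$$

The weights on the left sum to at most $CL$. Comparing $\bar g$ with the values on the diagonal of $\Box_l$ gives

$$L\bar g^2\le C\sum_{(t,t)\in\Box_l}g_{(t,t)}^2+CL^2\mathcal D_l.$$

On $\Box_l$ we have $q\asymp e^{-l}$. Multiply the last two displays by $e^{-l}$, sum over $l$, and use the bound for the diagonal lane. ∎

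### B.2. The density

A Lipschitz function $\varrho$ on $[0,R]$, equal to the identity near $0$, defines a density on $B(R)$ by

$$f(x)\propto\exp\Big(2\int_0^{|x|}(\varrho(s)-s)\,ds\Big).\tag{14}$$

Then $\nabla\log f$ is Lipschitz, $m(x)=\varrho(r)\hat x$, and $T(r)=\sqrt{\varrho(r)^2+n}$. Let $p$ be the density of $|x|$ under $f$, and put $p_0=p(r_0)$. We have

$$k(r)=-(\log p)'(r)=2\Big(r-\frac n{2r}-\varrho(r)\Big).$$

Thus $k$ vanishes when $T$ equals $T^\circ(r)=\sqrt{r^2+n^2/(4r^2)}$. For $r\ge r_0$ and $T\ge r_0-1$,

$$k=\kappa\,(T^\circ-T)\qquad\text{for some }\kappa\in[2,3].\tag{15}$$

The overshoot $\Delta(r)=T^\circ(r)-r$ is at most $n^2/(8r^3)$ and is asymptotic to it. So $0<\Delta\le L/2$ on $[r_0,R]$. Moreover, $\Delta\ge L/3$ on $[r_0,r_0+L]$, and $\Delta\le1$ for $r\ge r_0+J-2L$.

**Lemma B.2.** *There are a continuous piecewise linear function $T\ge r_0-1$ on $[r_0,R]$, with $T(r_0)=r_0+L$, and a partition $(A_{ij})_{(i,j)\in\mathcal V}$ of $[r_0,R)$, such that*

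$$A_{ij}\subset[r_0+i,r_0+i+1),\qquad|A_{ij}|\asymp\omega_{ij},\qquad|T-r_0-j|\le3\ \text{ on }A_{ij},$$

*and such that $\varrho=\sqrt{T^2-n}$ gives $p(r)\asymp p_0e^{-(r-r_0)/L}$ on $[r_0,R]$.*

*Proof.* Fix a column $i$. Its indices $j$ form an integer interval $[j_{\min},j_{\max}]$. Put $j^+=\Gamma(i)$. Put $j^-=i$ if $i<L$, and otherwise choose $j^-$ with $\Gamma(j^-)=i$. Both points $(i,j^\pm)$ lie on lanes. Set

$$T^+=r_0+j^++3,\qquad T^-=r_0+j^--1.$$

For $r\in[r_0+i,r_0+i+1]$, the bounds on $\Delta$ give

$$T^+-T^\circ\ge j^+-i+2-\Delta\ge cz_i,\qquad T^\circ-T^-\ge i-j^-+1+\Delta\ge cz_i.$$

By (15), $k\le-cz_i$ when $T=T^+$, and $k\ge cz_i$ when $T=T^-$. Also $|k|\le C(|j-i|+z_i)$ whenever $|T-r_0-j|\le3$.

Divide $[r_0+i,r_0+i+1)$ into $L$ periods of length $1/L$. In each period, $T-r_0$ makes a *sweep*: it starts at $\Gamma(i)$, rises to $j_{\max}+3$, falls to $j_{\min}-1$ and returns to $\Gamma(i)$. In the last period of a column $i<J$, it returns to $\Gamma(i+1)$ instead. Assign each radius of the sweep to $A_{ij}$, where $j$ is the index of the column nearest to $T-r_0$. Choose the slopes so that $A_{ij}$ receives length $\epsilon\omega_{ij}/L$, where $\epsilon$ is a small absolute constant.

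By (13), at least half of the period is left over. Spend it in a *pause* of the sweep at one of the values $T^\pm$, and assign these radii to $A_{ij^\pm}$. The three properties of the partition now hold.

By (13), the sweep contributes at most $C\epsilon z_i/L$ to $\int|k|$, while the pause contributes between $cz_i/L$ and $C$. For small $\epsilon$, the integral of $k$ over the period thus lies in $[-C,0]$ if we pause at $T^+$, and in $[c/L,C]$ if we pause at $T^-$. Note that $c/L\ge L^{-2}$.

Pause at $T^-$ if $\int_{r_0}^r(k-1/L)\le0$ at the start $r$ of the period, and at $T^+$ otherwise. This keeps $\int_{r_0}^r(k-1/L)$ bounded by an absolute constant, which is the claim about $p$. ∎

Put $\varrho_0=\varrho(r_0)=\sqrt{(r_0+L)^2-n}$, and complete the definition (14) by

$$\varrho(r)=\min\{r,\varrho_0\}\qquad\text{for }r\le r_0.$$

Then $f$ is constant on the *core* $\{r<\varrho_0\}$ and equals $f(0)e^{-(r-\varrho_0)^2}$ on the *shell* $\{\varrho_0\le r<r_0\}$. The shell has width

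$$b_0=r_0-\varrho_0=(1+o(1))\frac n{2r_0}\asymp d^{3/8}.$$

Since $T(r_0)\ge T^\circ(r_0)$, we have $k(r_0)\le0$. Also $(\log p)''\le-2$ on the shell. So the shell has mass at most $Cp_0$.

### B.3. Accepted moves

For a move from $x$ to $y$, write $r=|x|$ and $s=|y|$, and let $\vartheta$ be the angle between $x$ and $y$. Call the move *regular* if $\vartheta<\pi/2$ and $|s\sin\vartheta-\sqrt n|\le1$.

**Lemma B.3.** *From any point of radius $r$, the accepted regular moves have density at least $c$ at the radius $s$, in each of the following cases:*

*(a) $r\in A_{\mathsf v}$ and $s\in A_{\mathsf w^\top}$, where $\mathsf v\sim\mathsf w$;*

*(b) $r\in[\varrho_0,r_0)$ and $s\in A_{(L,0)}$.*

*Proof.* The coordinates of the move and of its reverse are

$$Z=s\cos\vartheta-\varrho(r),\quad S=s\sin\vartheta,\qquad Z'=r\cos\vartheta-\varrho(s),\quad S'=r\sin\vartheta.$$

Put $\chi(S)=n\log S-S^2/2$. Since $r/s=S'/S$, the Metropolis ratio $\mathcal R$ satisfies

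$$\log\mathcal R=\log\frac{p(s)}{p(r)}+\chi(S')-\chi(S)+\frac{Z^2-Z'^2}2.\tag{16}$$

(a) By Lemma B.2,

$$|T(r)-s|\le5,\qquad|T(s)-r|\le5,\qquad|r-s|\le3L.\tag{17}$$

Hence $p(s)\asymp p(r)$. For a regular move, $|S'-S|\le C\sqrt nL/r_0\le C$. Also

$$|Z|=\big|\sqrt{s^2-S^2}-\sqrt{T(r)^2-n}\big|\le C,$$

and similarly $|Z'|\le C$. As $\chi'(\sqrt n)=0$ and $\chi''$ is bounded near $\sqrt n$, (16) gives $\mathcal R\ge c$.

The proposal density of $(Z,S)$ is at least $c$ at such points, and $\partial Z/\partial s\ge1$ for fixed $S$. Integrating over $|S-\sqrt n|\le1$ proves (a).

(b) The pair $(r_0,s)$ satisfies (17), so the estimates above hold at $r=r_0$. The proposal law does not change along a ray in the shell. For fixed $s$ and $\vartheta$, $\log\mathcal R$ equals, up to a term independent of $r$,

$$\Psi(r)=(r-\varrho_0)^2-\tfrac12\big(r-\varrho(s)\cos\vartheta\big)^2.$$

The estimates at $r_0$ give $\varrho(s)=r_0\cos\vartheta+O(1)$ and $r_0\sin^2\vartheta=n/r_0+O(1)$. Therefore

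$$\Psi'(r_0)=2(r_0-\varrho_0)-\frac n{r_0}+O(1)=k(r_0)+O(1)\le C.$$

Since $\Psi''=1$, we get $\Psi(r)\ge\Psi(r_0)-C$ for all $r\le r_0$. ∎

**Lemma B.4.** *For every $u\in L^2(f)$,*

$$\int_{r<\varrho_0}u^2f\le Ch^{-1}\mathcal E(u)+C\int_{r\ge\varrho_0}u^2f.$$

*Proof.* Let $x$ lie in the core, so that the proposal is $y=x+\xi$ with $\xi$ standard Gaussian. With probability $1-o(h)$ we have $N\le d^{1/10}$. On this event $\langle\xi,x\rangle=o(n)$ and $|\xi|^2=(1+o(1))n$. Together with (6), this gives

$$s^2-r^2=(1+o(1))n,\qquad\langle\xi,y\rangle=(1+o(1))n,\qquad s\le r_0+2L.$$

We claim that such a proposal is always accepted. If $s\le\varrho_0$, then $\mathcal R=1$. Otherwise put $b=s-\varrho(s)$. Then

$$\log\mathcal R=\log\frac{f(y)}{f(0)}+b\langle\xi,\hat y\rangle-\frac{b^2}2,\qquad\langle\xi,\hat y\rangle=(2+o(1))b_0.$$

If $s\le r_0$, then $0<b\le b_0$ and the first term is $-b^2$. If $r_0<s\le r_0+2L$, then $b=(1+o(1))b_0$ and the first term is $-b_0^2+O(Lb_0)$, where $L=o(b_0)$. In both cases $\log\mathcal R\ge0$.

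Let $V=3-r^2/\varrho_0^2$ on the core and $V=1$ elsewhere. By the claim, $V-QV\ge ch$ on the core. Outside the core $T\ge r_0-1$, so entering the core requires $N\ge b_0-1$. Hence $V-QV\ge-h$ there. The lemma now follows from the inequality

$$\int u^2\,\frac{V-QV}V\,f\le\mathcal E(u),$$

which is obtained by integrating

$$\big(V(x)-V(y)\big)\Big(\frac{u(x)^2}{V(x)}-\frac{u(y)^2}{V(y)}\Big)\le\big(u(x)-u(y)\big)^2$$

against $F/2$. ∎

### B.4. The spectral gap

**Proposition B.5.** *For the density (14) and $\eta=1$, we have $\mathrm{Gap}_*(Q)\ge cL^{-2}$.*

*Proof.* *Radial functions.* Let $u=u(r)$. Let $g_{\mathsf v}$ and $\mathrm{var}_{\mathsf v}$ be its mean and variance under the uniform law on $A_{\mathsf v}$. By (3) and Lemmas B.2 and B.3(a),

$$\mathcal E(u)\ge cp_0\sum_{\mathsf v\sim\mathsf w}q_{\mathsf v}\,\omega_{\mathsf v}\omega_{\mathsf w}\big(\mathrm{var}_{\mathsf v}+(g_{\mathsf v}-g_{\mathsf w^\top})^2\big).$$

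The terms with $\mathsf w=\mathsf v$, and the bound $\omega_{\mathsf v}\ge L^{-2}$, give

$$p_0\sum_{\mathsf v}q_{\mathsf v}\omega_{\mathsf v}\mathrm{var}_{\mathsf v}\le CL^2\mathcal E(u).$$

The inequality $(g_{\mathsf v}-g_{\mathsf w})^2\le2(g_{\mathsf v}-g_{\mathsf w^\top})^2+2(g_{\mathsf w}-g_{\mathsf w^\top})^2$ gives $p_0\mathcal D(g)\le C\mathcal E(u)$. Put $\tilde u=u-g_{(0,0)}$. Lemma B.1 now yields

$$\int_{r_0}^R\tilde u^2p\le CL^2\mathcal E(u).$$

For $r$ in the shell, average $\tilde u(r)^2\le2(u(r)-u(s))^2+2\tilde u(s)^2$ over $s\in A_{(L,0)}$. This set has length at least $c$, and $p\asymp p_0$ on it. Lemma B.3(b) and the bound on the mass of the shell give

$$\int_{\varrho_0}^{r_0}\tilde u^2p\le C\mathcal E(u)+Cp_0\int_{A_{(L,0)}}\tilde u^2\le CL^2\mathcal E(u).$$

Lemma B.4 controls the core. Hence

$$\mathrm{Var}_f(u)\le CL^2\mathcal E(u)\qquad\text{for radial }u.\tag{18}$$

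Lemma B.4 with $u=1$ shows that the complement of the core has mass at least $c$, so $p_0\asymp1/L$. The set of radii $\mathcal A=\bigcup_{i<L}A_{ii}$ therefore has mass at least $c$. With (18), this implies

$$\|u\|^2_{L^2(f)}\le CL^2\mathcal E(u)+C\int_{\mathcal A}u^2p\qquad\text{for radial }u.\tag{19}$$

*General functions.* Put $\mathcal E^\pm(u)=\frac12\int(u(x)\pm u(y))^2\,dF$, so that $\langle u,(I\pm Q)u\rangle\ge\mathcal E^\pm(u)$. It suffices to show $\|u\|^2\le CL^2\mathcal E^\pm(u)$ on each of two subspaces: the radial functions of mean zero, and the functions with mean zero on every sphere. Indeed, these subspaces are orthogonal and span $L^2_0(f)$, and they are invariant because $Q$ commutes with rotations.

Let $U(r)$ be the $L^2$ norm of $u$ under the uniform law on the sphere of radius $r$. Under $F$, given $(r,s,\vartheta)$, the pair $(\hat x,\hat y)$ is uniform among pairs at angle $\vartheta$. So Cauchy–Schwarz gives $\mathcal E^\pm(u)\ge\mathcal E(U)$. In view of (18), and of (19) applied to $U$, it remains to prove

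$$\mathcal E^\pm(u)\ge ch\int_{\mathcal A}U^2p\tag{20}$$

with the sign $+$ on the first subspace and with both signs on the second.

For radial $u$, (20) follows from Lemma B.3(a) with $\mathsf v=\mathsf w=(i,i)$ and the bound $\int_A\int_A(u(r)+u(s))^2\ge2|A|\int_Au^2$.

For the second subspace we use the Funk–Hecke formula and Laplace's integral representation [11]. Averaging over the directions at angle $\vartheta$ multiplies spherical harmonics of degree $l$ by $\mathbb E(\cos\vartheta+\mathrm i\zeta\sin\vartheta)^l$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. For $l\ge1$, this factor has modulus at most

$$\mathbb E\big(1-(1-\zeta^2)\sin^2\vartheta\big)^{1/2}\le1-\tfrac14\sin^2\vartheta.$$

Given $(r,s,\vartheta)$, the mean of $(u(x)\pm u(y))^2$ is thus at least $\frac14\sin^2\vartheta\,U(r)^2$. Regular moves with $r,s\in A_{ii}$ and $i<L$ have $\sin^2\vartheta\ge h/2$. Lemma B.3(a) now gives (20). ∎

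### B.5. Proof of Theorem 3.2

*The automorphism.* Put $\Lambda=\sqrt v\,\Sigma^{1/2}/R$. Extending the map used for $\beta=2$ in [3, Example B.1], set

$$\mathcal T_1(y)=\frac{\Lambda y}{(1-|y|^v+|\Lambda y|^v)^{1/v}}.$$

The denominator is positive on the closed unit ball, and near the origin the derivative is $\Lambda+O(|y|^v)$. The inverse has the same form with $\Lambda^{-1}$. So $\mathcal T_1$ is a $C^1$-diffeomorphism of the closed ball, and $\mathrm{RC}_v\circ\mathcal T_1=\Lambda\,\mathrm{RC}_v$. The pull-back of (2) under $\mu+R\cdot\mathrm{RC}_v\circ\mathcal T_1$ is the probability density

$$f_1(y)\propto\big((1-|y|^v)^{2/v}+|y|^2\big)^{-(d+v)/2}.$$

Put $f_2(y)=R^df(Ry)$, with $f$ as in (14). Both $f_1$ and $f_2$ are radial, positive and continuous on the closed unit ball. Define $\gamma:[0,1]\to[0,1]$ by

$$\int_0^{\gamma(t)}f_1(s)s^n\,ds=\int_0^tf_2(s)s^n\,ds.$$

Then $\gamma'(t)=f_2(t)t^n/(f_1(\gamma(t))\gamma(t)^n)$ is positive and continuous on $(0,1]$. As $t\to0$, both $\gamma'(t)$ and $\gamma(t)/t$ tend to $(f_2(0)/f_1(0))^{1/d}$. Hence $\mathcal T_2(y)=\gamma(|y|)\hat y$ is a $C^1$-diffeomorphism of the closed ball that pulls $f_1$ back to $f_2$.

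Taking $\mathcal T=\mathcal T_1\circ\mathcal T_2$ in (1) gives $\pi_B=f$. By Proposition B.5, $\mathrm{Gap}_*(Q)\ge\lambda:=cd^{-1/4}$.

*Convergence.* If the initial density is at most $H_0f$, then Cauchy–Schwarz bounds the total variation distance after $t$ steps by $\sqrt{H_0}\,(1-\lambda)^t$. This proves (b).

For (a), start the chain on the ball at any point $x$. By (4), the first acceptance occurs at a geometric time with parameter $\alpha(x)\ge\lambda$. The state at that time has density

$$\frac{F(x,\cdot)}{\alpha(x)f(x)}\le H_df,\qquad H_d=\frac{\sup\varphi}{\lambda\inf f}<\infty.$$

Conditioning on this time bounds the total variation distance after $t$ steps by

$$(1-\lambda)^t+t\sqrt{H_d}\,(1-\lambda)^{t-1}\le C_d(1-\lambda/2)^t,$$

uniformly in $x$. Since $f$ depends only on $d$, so does $C_d$. ∎
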